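# Logarithmic Regret with the Exact Constant for Multi-User Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-user contextual cascading bandit of Park and Jia (2025), a platform serves $N$ users in each of $T$ episodes. Each user has $d$ features and sees a list of $H$ items drawn from $K$ arms. Their best regret bound is a warm-up cost plus $\widetilde O(\sqrt{(d+K)(T+HN)})$. We show that the correct order is $N+\log T$, and we determine the coefficient of $\log T$. Under their positive-margin assumption, our first algorithm has regret $N+O((d+\log(1/\delta))\log T)$ with probability $1-\delta$. Our second algorithm needs neither that assumption nor any knowledge of the instance. For almost every parameter $\theta$, its expected regret is at most $N+C^*(\theta)\log T+o(N+\log T)$. The constant $C^*(\theta)$ is explicit, at most linear in $d$, and bounded uniformly in $H$. A matching lower bound shows that it cannot be reduced.

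## 1 Introduction

A recommendation platform often shows items one after another until the user clicks. Clicks on different items earn different amounts, and many users are served between two updates of the click model. Park and Jia (2025) formalized this situation as the multi-user contextual cascading bandit (MCCB). With rewards scaled to at most one, their main result (Theorem 2) bounds the regret of the algorithm AUCBBP by
$$T_0N+\widetilde O\big(\sqrt{(d+K)(T+HN)}\big),\tag{1}$$
where $T_0$ is the number of warm-up episodes. The result assumes Gaussian contexts and that every arm is the best choice for some users. It leaves three questions open.

1. **Rate.** Is polynomial growth in $T$ and $H$ necessary?
2. **Unattractive items.** What happens when some arms are never worth showing?
3. **Optimality.** How small can the regret of any algorithm be?

### 1.1 Contributions

- We analyze Greedy with Backward Planning (**GBP**) under the margin assumption of Park and Jia. Theorem 1 replaces (1) by a finite-time, high-probability bound that is logarithmic in $T$. The number of users enters only through the additive term $N$.
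- We propose Certified GBP (**CGBP**), which allows unattractive items. For almost every $\theta$ its expected regret is at most $N+C^*(\theta)\log T+o(N+\log T)$ (Theorem 2). The constant is the cost of locating the decision boundaries plus the cost of ruling out unattractive items.
- We prove that $C^*(\theta)$ is optimal in the local minimax sense and that a term linear in $N$ is unavoidable (Theorem 3). In particular, the warm-up term cannot be omitted from (1).
- We show that $C^*(\theta)=O(d)$ uniformly in $H$ (Proposition 2).

## 2 Related Work

**Cascading and logistic bandits.** The cascade model of Kveton et al. (2015) has been studied in the worst case by Vial et al. (2022) and Choi et al. (2023, 2025), whose contextual bounds do not grow polynomially with the list length. Bae and Lee (2026) treat logistic bandits, and Boudart et al. (2026) treat multinomial logistic MDPs. These worst-case guarantees scale with the square root of the number of sessions, which here is $\sqrt{NT}$. Chan et al. (2021) obtain an additive cost of parallelism for linear models.

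**Logarithmic regret with continuous contexts.** Goldenshluger and Zeevi (2013) obtain the order $\log T$ for linear responses under a margin condition. We follow them in using the van Trees inequality for the lower bound. Bastani et al. (2021) and Kim and Oh (2024) prove logarithmic or polylogarithmic bounds for greedy rules. These results concern a single display per user and do not identify the leading constant. Woodroofe (1979) shows that a myopic rule is asymptotically optimal in a Bayesian one-armed problem. Kim, Lai and Xu (2021) separate *leading* arms from the others and give logarithmic lower bounds. We borrow their term.

**Exact constants.** The theory of Lai and Robbins (1985) and Graves and Lai (1997) has been carried over to finitely many contexts (Hao et al. 2020, Tirinzoni et al. 2020) and to general problems with finitely many decisions (Dong and Ma 2022). The pilot, test and fallback structure of CGBP comes from Lattimore and Szepesvári (2017), and its likelihood-ratio test follows Dong and Ma. In their setting the learner can commit to one policy after the test. With continuous contexts it must keep refining the decision boundaries, and this also costs order $\log T$.

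The closest work is Park and Jia (2025), from which we take the model, the warm-up and backward planning. We use none of their estimates. We know of no earlier logarithmic bound or lower bound for MCCB, nor of an earlier result that attains the exact sum of the boundary and exploration costs.

## 3 Problem Setting

### 3.1 Problem Formulation

There are $K\ge2$ arms with known rewards $e_k>0$, scaled so that $\max_ke_k=1$. In episode $t$ the learner observes contexts $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$ and gives each user a list $a\in[K]^H$. Repetitions are allowed. The unknown parameter is $\theta=(w,b)\in\mathbb R^d\times\mathbb R^K$. A user with context $x$ who reaches arm $k$ clicks with probability
$$p_k(u)=\sigma(u+b_k),\qquad u=x^\top w,$$
where $\sigma$ is the logistic function. A click earns $e_k$ and ends the session. As in Park and Jia, the feedback from an episode can be used from the next episode on.

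They also allow a skip, which acts as an arm that is never clicked. It is never optimal, and our lower-bound proofs are unchanged if it is allowed.

### 3.2 MDP Representation

Position $h$ of a list $a$ is reached with probability $\rho_h=\prod_{i<h}(1-p_{a_i})$, and the list has value $V^a=\sum_h\rho_hp_{a_h}e_{a_h}$. Backward planning starts from $V_{H+1}=0$ and sets
$$Q_h(u,k)=V_{h+1}(u)+p_k(u)\big(e_k-V_{h+1}(u)\big),\qquad V_h(u)=\max_kQ_h(u,k).$$
Let $a^\theta(x)$ be the list of maximizers, with ties broken by index, and let $g_h(u,k)=V_h(u)-Q_h(u,k)$ be the gap. Telescoping gives
$$\operatorname{reg}(x,a):=V_1(u)-V^a=\sum_{h}\rho_h\,g_h(u,a_h).\tag{2}$$
The performance metric is $\operatorname{Regret}(T)=\sum_{t,n}\operatorname{reg}(x_{t,n},a_{t,n})$. We write $\mathcal R_\theta(\theta')=\mathbb E_x\operatorname{reg}(x,a^{\theta'}(x))$ for the loss per user from planning with $\theta'$.

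## 4 Algorithm: GBP

### 4.1 Estimation and Planning

For $S\subseteq[K]$ write $\theta_S=(w,(b_k)_{k\in S})$. Both of our algorithms use the following routines, and both stop after episode $T$.

**Uniform$(n)$.** Show uniformly random lists for $\lceil n/N\rceil$ episodes. Return a maximum likelihood estimate (MLE) based on the first positions, or $0$ if none exists.

**Greedy$(S,\bar\theta,r,D)$.** Start with $\hat\theta=\bar\theta_S$. In each episode show the lists $a^{\hat\theta}(x)$, planned over the arms in $S$. Then reset $\hat\theta$ to the MLE over the ball $\|\theta'-\bar\theta_S\|\le r$. This MLE uses positions $1,\dots,D$ of all sessions served by the routine so far.

> **Algorithm 1 (GBP).** Given $n_0$ and $r$, set $\bar\theta=\text{Uniform}(n_0)$ and run Greedy$([K],\bar\theta,r,1)$.

### 4.2 Structure of Backward Planning

Represent arm $k$ by the point $(e_k,\chi_k)$, where $\chi_k=\exp(-b_k)$. Its *critical intercept* is
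$$\beta_k(b)=-\log\min\Big\{\sum_{j\ne k}t_j\chi_j:\ t\ge0,\ \sum_{j\ne k}t_j\le1,\ \sum_{j\ne k}t_je_j=e_k\Big\},\tag{3}$$
with $\beta_k=-\infty$ if the program is infeasible. When finite, $\beta_k$ is nondecreasing in $b$, is 1-Lipschitz in the maximum norm, and does not depend on $b_k$.

Arm $k$ is *leading* if $b_k>\beta_k$ and *dominated* if $b_k<\beta_k$. We call $\theta$ *nondegenerate* if $w\ne0$ and every arm is of one of these two kinds. The set $S$ of leading arms is then locally constant. It forms a convex frontier, much like the efficient sets of Talluri and van Ryzin (2004).

**Proposition 1 (Threshold structure).**

(a) *A dominated arm is never optimal. An arm that is uniquely optimal at some $(h,u)$ is leading.*

(b) *Let $\theta$ be nondegenerate. Label the leading arms $1,\dots,J$ by increasing reward, and set $\Delta=\min_{j<J}(e_{j+1}-e_j)>0$. There are thresholds $\tau_{h,j}$, $1\le j<J$, continuous in $b$ and strictly increasing in both indices, such that $j$ is the only optimal arm at step $h$ when $\tau_{h,j-1}<u<\tau_{h,j}$. Here $\tau_{h,0}=-\infty$ and $\tau_{h,J}=\infty$. A leading arm $k$ that is not optimal at $(h,u)$ satisfies*
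$$g_h(u,k)\ge\tfrac12\Delta\,p_J(u)^2\min_{j<J}\min\{1,|u-\tau_{h,j}|\}.\tag{4}$$
*For dominated $k$, the minimum in (3) is attained using leading arms only.*

(c) *Call a nondegenerate $\theta$ regular if its $H(J-1)$ thresholds are distinct. Lebesgue-almost every $\theta$ is regular.*

The proof is in Appendix A.

## 5 Regret Analysis of GBP

### 5.1 Assumptions

We keep the labels of Park and Jia.

**(A2) Gaussian contexts.** The contexts are independent $\mathcal N(0,\mathrm{Id}_d)$ vectors.

**(A3) Positive margin.** For each $h$ and $k$, with probability at least $\gamma_0>0$, the value $Q_h(u,k)$ exceeds that of every other arm by at least $\Delta_0>0$.

Their bounded-feature assumption (A1) cannot hold together with (A2), so we bound the parameter instead. Their assumptions (A4) and (A5) are not needed. By Proposition 1, (A3) holds for some $\Delta_0,\gamma_0$ exactly when $w\neq0$ and all arms are leading.

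### 5.2 Regret Bound of GBP

**Theorem 1.** *Assume (A2), (A3) and $\|w\|,\|b\|_\infty\le B$, where $B\ge1$. Let $\delta\in(0,1)$ and $m=d+K+\log(1/\delta)$. There is a constant $C_B$, depending only on $B$, such that GBP with*
$$n_0=\lceil C_B\,m\,\Delta_0^{-2}\gamma_0^{-11}\rceil,\qquad r=\Delta_0\sqrt{\gamma_0}/8$$
*satisfies, for any $N,T,H$, with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\le N+4n_0+\frac{C_B\,K\,m}{\Delta_0\gamma_0^{10}\|w\|}\,(1+\log T).$$

Relative to (1), $\sqrt T$ becomes $\log T$ and the term $\sqrt{HN}$ disappears. Note that $K\le1/\gamma_0$. The dependence on the margin constants is cruder than in (1), and in both bounds these constants may deteriorate with $H$. Section 7 gives the sharp coefficient, which stays bounded as $H$ grows.

### 5.3 Proof Outline

Planning errors do not accumulate along the list.

**Lemma 1 (Stability).** *If each logit $u+b_k$ changes by at most $\eta$, then so do $V^a$, $Q_h$ and $V_h$. Hence an arm that is optimal for the changed logits has true gap at most $2\eta$.*

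An estimation error also affects only the users near a threshold, so its cost is quadratic.

**Lemma 2 (Quadratic loss).** *Assume (A2). Suppose that all arms are leading, $0<\|w\|\le B$ and $\|b\|_\infty\le B$. Then for every $\theta'$,*
$$\mathcal R_\theta(\theta')\le \frac{C_BK}{\Delta\|w\|}\|\theta'-\theta\|^2 .$$

After $t$ episodes the squared estimation error is of order $m/(tN)$. The next $N$ users therefore cost order $m/t$ in total, whatever the value of $N$. Appendices B and C give the details.

## 6 Enhanced Algorithm: CGBP

A greedy rule stops showing an arm that looks dominated, so that verdict must be verified. Let $\mathrm{kl}$ be the Bernoulli relative entropy. A display of a dominated arm $k$ at $(h,u)$ costs $g_h(u,k)$ and supplies evidence
$$\mathrm{kl}_k(u)=\mathrm{kl}\big(\sigma(u+b_k),\sigma(u+\beta_k)\big).$$
CGBP collects this evidence from the users and positions where it is cheapest. Set
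$$L=\max\{100,\log NT\},\quad\epsilon=L^{-0.1},\quad R=\log\log L,\quad n_2=\lceil L^{1.5}\rceil,\quad r=2\epsilon\sqrt{d+K}.$$

> **Algorithm 2 (CGBP).**
>
> 1. **Pilot.** Set $\tilde\theta=\text{Uniform}(L^{0.9})$. Tildes mark quantities computed under $\tilde\theta$. If $\tilde\theta$ is degenerate, go to Step 5.
> 2. **Design.** For each $k\notin\tilde S$, let $(h_k,u_k)$ minimize $\tilde g_h(u,k)/\widetilde{\mathrm{kl}}_k(u)$ over $h\in[H]$ and $|u|\le R$. Let $A_k=\{x:|x^\top\tilde w-u_k|\le\epsilon,\ \|x\|\le R^2\}$. Let $P_k$ be the probability under $\tilde\theta$ that a user lies in $A_k$ and reaches position $h_k$ of $a^{\tilde\theta}(x)$. Put
> $$\nu_k=(1+\sqrt\epsilon)L/\widetilde{\mathrm{kl}}_k(u_k),\qquad\pi_k=\nu_k/(n_2P_k).$$
> If $\sum_k\pi_k>1$, go to Step 5.
> 3. **Probe.** Use the lists $a^{\tilde\theta}(x)$ for $\lceil n_2/N\rceil$ episodes, with one change. Each of the first $n_2$ users independently receives at most one label, equal to $k$ with probability $\pi_k$. If the label is $k$ and $x\in A_k$, replace entry $h_k$ of the list by $k$.
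> 4. **Test.** Let $\ell$ be the negative log-likelihood of these $n_2$ sessions, and let
> $$\mathcal B=\{\theta':\|\theta'_{\tilde S}-\tilde\theta_{\tilde S}\|_\infty<\epsilon,\ \ b'_k<\tilde\beta_k\text{ for all }k\notin\tilde S\}.$$
> If $\ell(\theta')\ge\ell(\tilde\theta)+L$ for all $\theta'\notin\mathcal B$, set $\bar\theta=\tilde\theta$ and go to Step 6.
> 5. **Fallback.** Set $\bar\theta=\text{Uniform}(n_2)$.
> 6. **Refine.** Run Greedy$(\bar S,\bar\theta,r,H)$, where $\bar S$ is the set of leading arms of $\bar\theta$, or $[K]$ if $\bar\theta$ is degenerate.

The complement of $\mathcal B$ is a union of at most $2(d+K)$ half-spaces, so the test requires that many convex programs.

## 7 Regret Analysis of CGBP

### 7.1 Assumptions

From here on we assume (A2) and nondegeneracy only. This includes every instance satisfying (A3). In all limits, $d$, $K$, $H$ and the rewards are fixed.

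### 7.2 Regret Bound of CGBP

Let $\theta$ be regular, let $s=\|w\|$, and let $\varphi$ be the standard normal density. One optimally served session carries the following Fisher information about $\theta_S$:
$$I=\mathbb E_x\sum_h\rho_h\,p_{a_h}(1-p_{a_h})\,z_hz_h^\top,\qquad a=a^\theta(x).\tag{5}$$
Here $z_h\in\mathbb R^{d+J}$ is $x$ followed by the one-hot vector of $a_h$. The matrix $I$ is positive definite, because each leading arm comes first on an open set of contexts.

For each of the $H(J-1)$ thresholds $\tau=\tau(b)$, put
$$\kappa_\tau=V_1'(\tau+)-V_1'(\tau-),\qquad\omega_\tau=s\,\kappa_\tau\,\varphi(\tau/s),\qquad\psi_\tau(\theta)=\frac{(w,\tau(b))}{\|w\|}.$$
Let $\dot\psi_\tau$ be the Jacobian of $\psi_\tau$ in $\theta_S$; it exists by Lemma 4. Define
$$C_{\rm bd}=\frac12\sum_\tau\omega_\tau\operatorname{tr}\big(\dot\psi_\tau I^{-1}\dot\psi_\tau^\top\big),\qquad q_k=\inf_{h\in[H],\,u\in\mathbb R}\frac{g_h(u,k)}{\mathrm{kl}_k(u)},\qquad C^*(\theta)=C_{\rm bd}+\sum_{k\notin S}q_k .$$
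Under (A3) the last sum is empty.

**Theorem 2.** *Let $\theta^\circ$ be nondegenerate. There is a finite $C$ such that, as $NT\to\infty$ and $\theta\to\theta^\circ$ (in particular for $\theta=\theta^\circ$), CGBP satisfies*
$$\mathbb E_\theta\operatorname{Regret}(T)\le N+C\log T+o(N+\log T).$$
*If $\theta^\circ$ is regular, this holds with $C=C^*(\theta^\circ)$.*

**Proposition 2 (Size of the constant).** *For regular $\theta$ we have $C^*(\theta)\le Cd$, where $C$ depends only on $\|w\|$, $b$ and the rewards, and not on $H$ or $d$. If $J\ge2$, then $C_{\rm bd}$ is positive and, for fixed $\|w\|$, is a strictly increasing affine function of $d$.*

### 7.3 Matching Lower Bound

Call a learner *uniformly good* if its expected regret is at most $NT^{o(1)}$, uniformly on each compact set of nondegenerate parameters. CGBP is uniformly good, by Theorem 2 and compactness.

**Theorem 3.** *Let $\theta^\circ=(w^\circ,b^\circ)$ be regular.*

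(a) *Let $N\le T$ be fixed or depend on $T$. Every uniformly good learner satisfies*
$$\liminf_{T\to\infty}\ \sup_{\|\theta-\theta^\circ\|\le1/\log T}\frac{\mathbb E_\theta\operatorname{Regret}(T)}{\log T}\ge C^*(\theta^\circ).$$
*With $C_{\rm bd}$ in place of $C^*$, this holds for every learner.*

(b) *If $J\ge2$, there is $c>0$ such that, for all $N$ and $T$, every learner has expected regret at least $cN$ under $\theta^\circ$ or under $(-w^\circ,b^\circ)$.*

Thus, when $J\ge2$, the minimax regret is $\Theta(N+\log T)$ on any compact nondegenerate class that contains neighborhoods of these two points.

### 7.4 Proof Outline

Near a threshold, the regret is $\kappa_\tau$ times the loss from misclassifying a half-space. For Gaussian contexts this loss has a closed form, which is locally a squared error in $\psi_\tau$. The MLE attains the Cramér–Rao bound for that error, and this gives $C_{\rm bd}$. The probes cost $q_k\log NT$ for each dominated arm.

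Conversely, a learner with logarithmic regret serves almost all users optimally, so its information per user is also $I$. The van Trees inequality then forces $C_{\rm bd}$, and a change of measure forces each $q_k$. A pointwise splitting of (2) shows that these two costs add. See Appendices D and E.

## 8 Conclusion

On nondegenerate MCCB instances with at least two leading arms, the optimal regret has order $N+\log T$. For almost every instance, the best coefficient of $\log T$ is $C^*(\theta)$.

Some questions remain. The coefficient of $N$ is matched only up to an instance-dependent factor. When thresholds coincide, we prove a logarithmic upper bound but not the exact constant. Finally, the remainder in Theorem 2 depends on the instance and decays slowly. We have run no experiments and make no claim about the practical performance of CGBP.

## Appendix A. Proof of Propositions

Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line.

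### Proof of Proposition 1

(a) Put $V=V_{h+1}(u)\in[0,1)$. The optimal arms maximize $(e_k-V)/(\chi_k+e^u)$, and the maximum $G$ is positive. Hence every point $(e_j,\chi_j)$ lies on or above the line $\chi=(e-V)/G-e^u$, with equality exactly for the optimal arms. The origin lies strictly above this line. Taking convex combinations in (3) gives $b_k\ge\beta_k$ for an optimal arm $k$. The inequality is strict if $k$ is the only optimal arm.

(b) Consider the lower convex envelope of the origin and all the points. Its value at $e_k$ is $\min\{\chi_k,\exp(-\beta_k)\}$. By nondegeneracy, its vertices other than the origin are exactly the leading arms. This proves the last claim of (b).

With $(e_0,\chi_0)=(0,0)$, it also follows that $e_j$ and $\chi_j$ are strictly increasing. Moreover,
$$\lambda_j=\frac{e_{j+1}-e_j}{\chi_{j+1}-\chi_j}>0$$
is strictly decreasing in $j$. Put $\alpha_j=e_j-\lambda_j\chi_j$. Then $\alpha_0=0$ and $\alpha_j-\alpha_{j-1}=(\lambda_{j-1}-\lambda_j)\chi_j>0$. A direct calculation gives
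$$Q_h(u,j+1)-Q_h(u,j)=(p_j-p_{j+1})\,\Phi_{h,j}(u),\qquad\Phi_{h,j}(u)=V_{h+1}(u)+\lambda_je^u-\alpha_j.\tag{6}$$

A maximizing arm always has $e_k>V_{h+1}$. So $V_h>V_{h+1}$, and backward induction shows that $V_h$ is nondecreasing in $u$. Thus $\Phi_{h,j}$ increases strictly in $u$ from $-\alpha_j$ to $\infty$, and it decreases strictly in $h$ and in $j$. Let $\tau_{h,j}$ be its root. Continuity, monotonicity and the description of the optimal arm now follow from (6).

The gap of a suboptimal leading arm is a sum of absolute values of differences (6). With $\tau=\tau_{h,j}$, each of them is at least
$$(p_j-p_{j+1})\lambda_j|e^u-e^\tau|=(e_{j+1}-e_j)\,p_jp_{j+1}\,|1-e^{\tau-u}|.$$
Since $|1-e^{y}|\ge\frac12\min\{1,|y|\}$, we obtain (4).

(c) Since $\beta_k$ does not depend on $b_k$, the degenerate parameters form a null set. Fix the leading set, and suppose that $\tau_{h,j}=\tau_{h',j'}=\tau$ for two different index pairs. By monotonicity we may assume $j<j'$.

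At $u=\tau_{h,j}$, the steps after $h$ use only arms $1,\dots,j$. So $\tau$ is also the unique root of $\Phi_{h,j}$ when $V_{h+1}$ is computed over those arms. It is therefore a function of $b_1,\dots,b_{j+1}$. Likewise, $V=V_{h'+1}(\tau)<e_{j'}$ is a function of $b_1,\dots,b_{j'}$. Given these intercepts, the equation
$$p_{j'+1}(\tau)(e_{j'+1}-V)=p_{j'}(\tau)(e_{j'}-V)$$
holds for at most one value of $b_{j'+1}$. Fubini's theorem completes the proof. ∎

### Proof of Proposition 2

This proof uses Lemmas 1 and 4, and its constants depend only on $s$, $b$ and the rewards. Taking $(h,u)=(H,0)$ shows that $q_k\le C$. It remains to treat $C_{\rm bd}$ when $J\ge2$.

Rotate so that $w=(s,0,\dots,0)$. Both $I$ and $\dot\psi_\tau$ then split into blocks, and
$$C_{\rm bd}=(d-1)\frac{\sum_\tau\omega_\tau}{2s^2\,\mathbb E\sum_h\rho_hp_{a_h}(1-p_{a_h})}+C_{\rm bd}\big|_{d=1}.\tag{7}$$
The denominator is at least $c$, because of the term $h=1$. The last term is positive, since a common shift of the intercepts moves every threshold. This proves the second claim. For the first claim, take $d=1$, let $f$ be the density of $u$, and put
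$$F(u)=(1-p_J(u))^H,\qquad M=\int fF\le1 .$$

*Late steps.* All thresholds are at most $u^+=\max_{1\le j<J}\log(\alpha_j/\lambda_j)$. For $u\le u^+$ we have $p_j\asymp e^u$ and $1-p_j\ge c$. For such $u$, call step $i$ *late* if $V_{i+1}(u)\le\alpha_{J-1}$. Since $\alpha_{J-1}<1$, a late step has $V_i-V_{i+1}\asymp e^u$. Hence there are at most $Ce^{-u}$ late steps. All other steps precede them and use arm $J$. So $\rho_i\asymp F(u)$ at every late step.

*Thresholds.* Let $\tau=\tau_{h,j}$, so that step $h$ is late at $u=\tau$. Each step $i>h$ has $e_{a_i}-V_{i+1}\ge e_{a_i}-\alpha_{a_i}\ge c$. By (9), $V_{h+1}'\ge cV_{h+1}$. Thus
$$C\ge\Phi_{h,j}'(\tau)\ge c(V_{h+1}+\lambda_je^\tau)=c\alpha_j .$$
Implicit differentiation gives $\|\nabla_b\tau\|\le C$, and (13) gives $\kappa_\tau\le Ce^\tau F(\tau)$.

For $h\ge2$ we have $\Phi_{h-1,j}(\tau)=V_h-V_{h+1}\ge ce^\tau$, and $\Phi_{h-1,j}$ is $C$-Lipschitz below $u^+$. For fixed $j$, the intervals $(\tau-ce^\tau,\tau]$ are therefore disjoint. On such an interval, $F\ge F(\tau)$, $f\ge cf(\tau)$ and $1+u^2\ge c(1+\tau^2)$. Since $\omega_\tau=s^2\kappa_\tau f(\tau)$, we get
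$$\sum_\tau\omega_\tau\le CM,\qquad\sum_\tau\omega_\tau\tau^2\le C.\tag{8}$$

*Information.* Let $u_1=\log(C_1/H)$ and $u_2=-\log C_1$, with $C_1$ large. Apart from finitely many $H$, which we may ignore, $u_2\ge u_1+1$. Let $u\in[u_1,u_2]$ and $j<J$. By (6), arm $j$ is optimal whenever $V_{i+1}\in[\alpha_{j-1},(\alpha_{j-1}+\alpha_j)/2]$. Not all steps are late, so the continuation value crosses this interval, and it takes at least $ce^{-u}$ steps to do so. Hence
$$\iota_j(u):=\sum_{i:a_i=j}\rho_ip_j(1-p_j)\ge cF(u).$$
Also $\int_{u_2}^\infty fF\le F(u_2)\le C\int_{u_2-1}^{u_2}fF$, and $\int_{-\infty}^{u_1}fF\le Cf(u_1)\le C\int_{u_1}^{u_1+1}fF$. So $\mathbb E\iota_j\ge cM$.

Arm $J$ comes first when $u>u^+$, which gives $v^\top Iv\ge c(v_w^2+v_J^2)$. Since $\iota_j\le1$, we also have
$$v^\top Iv\ge\mathbb E\,\iota_j(xv_w+v_j)^2\ge\tfrac12v_j^2\,\mathbb E\iota_j-v_w^2 .$$
Therefore $I\succeq c\operatorname{diag}(1,M,\dots,M)$, and $C_{\rm bd}|_{d=1}\le C\sum_\tau\omega_\tau(\tau^2+1/M)$. Now apply (7) and (8). ∎

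## Appendix B. Preparatory Lemmas

### Proof of Lemma 1

The derivative of $V^a$ with respect to the logit in position $h$ is
$$\rho_h\,p_{a_h}(1-p_{a_h})\big(e_{a_h}-V^{(a_{h+1},\dots,a_H)}\big).\tag{9}$$
The absolute values of these derivatives sum to at most $\sum_h\rho_hp_{a_h}\le1$. Both $Q_h$ and $V_h$ are maxima of values of lists, so they inherit the bound. ∎

### Proof of Lemma 2

Let $v=\theta'-\theta$ and $s=\|w\|$, and let $x_\perp$ be the component of $x$ orthogonal to $w$. The variable $\eta_0=|x_\perp^\top v_w|+\|v\|$ is independent of $u$, and $\mathbb E\eta_0^2\le4\|v\|^2$.

Condition on $x_\perp$ and consider the shell $i\le|u|/s<i+1$. On this shell:

- the logit errors are at most $(i+2)\eta_0$;
- the density of $u$ is at most $e^{-i^2/2}/s$;
- all click probabilities are at least $\underline p_i=\frac12e^{-B(i+2)}$, so $\rho_h\le(1-\underline p_i)^{h-1}$.

By Lemma 1, each gap in (2) is at most $2(i+2)\eta_0$. By (4), it vanishes unless
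$$\min\{1,|u-\tau_{h,j}|\}\le y_i:=\frac{4(i+2)\eta_0}{\Delta\underline p_i^2}\quad\text{for some }j.$$
The shell has length at most $2B$. For each $h$, the displayed condition therefore holds on a subset of length at most $2BKy_i$. Summing over $h$ and $i$,
$$\mathbb E[\operatorname{reg}\mid x_\perp]\le\sum_{i\ge0}\frac{2(i+2)\eta_0}{\underline p_i}\cdot2BKy_i\cdot\frac{e^{-i^2/2}}s\le\frac{C_BK\eta_0^2}{\Delta s}.\qquad∎$$

**Lemma 3 (Estimation).** *Let $\|w\|,\|b\|_\infty\le B$. Consider $n$ sessions, in each of which the list depends only on earlier sessions, the session's own context and independent randomness. Suppose that, given the earlier sessions, each $k\in S$ comes first with probability at least $\gamma$. Let $\ell_n$ be the negative log-likelihood of the displays of arms in $S$ at positions up to $D$, and let $Z_n=\nabla\ell_n(\theta_S)$. The following hold with absolute constants $c,C$.*

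(i) $\mathbb E\exp\big(\|Z_n\|^2/(CD^2n)\big)\le e^{d+K}$.

(ii) *If $n\ge Cd/\gamma^2$, then with probability at least $1-(K+1)e^{-c\gamma^2n}$,*
$$\ell_n(\theta_S+v)\ge\ell_n(\theta_S)+Z_n^\top v+\mu n\|v\|^2\quad\text{for all }\|v\|\le1,\qquad\text{where }\mu=c_B\gamma^5 .$$

*Proof.* (i) Each session contributes to $v^\top Z_n$ a term with conditional mean zero and absolute value at most $D(|x^\top v_w|+\|v\|)$. This term is sub-Gaussian, so $\mathbb Ee^{v^\top Z_n}\le e^{C_0D^2n\|v\|^2}$. Integrating over $v\sim\mathcal N(0,\mathrm{Id}/(4C_0D^2n))$ gives $\mathbb E\exp(\|Z_n\|^2/(8C_0D^2n))\le2^{(d+K)/2}$.

(ii) With the stated probability, two events hold. First, each arm of $S$ comes first at least $\gamma n/2$ times, by Azuma's inequality. Second, the empirical frequency of every half-space of contexts is within $\gamma/100$ of its probability. Indeed, the expected largest deviation is at most $C\sqrt{d/n}$ (Vershynin 2018, Theorem 8.3.23), and the bounded-differences inequality applies.

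Let $v$ be any unit vector. Choose $k\in S$ with $\|v_w\|^2+v_k^2\ge1/|S|\ge\gamma$. Put $Y=x^\top v_w+v_k$ and $y_0=\sqrt{2\log(40/\gamma)}$. A normal variable satisfies $\mathbb P(Y^2\le t^2\mathbb EY^2)\le Ct$. Hence each of the sets
$$\{|Y|\le c\gamma^{3/2}\},\qquad\{|Y|>1+y_0\},\qquad\{|x^\top w|>By_0\}$$
has probability at most $\gamma/20$. Each is a slab or the complement of one, so its empirical frequency is at most $0.07\gamma$.

At least $\gamma n/4$ sessions therefore start with arm $k$ and avoid all three sets. For $t\in[0,1]$, each of them adds at least
$$\tfrac14e^{-(B+1)(y_0+1)}c^2\gamma^3\ge c_B\gamma^4$$
to the second derivative of $t\mapsto\ell_n(\theta_S+tv)$. All other terms are convex. Integrating twice proves (ii). ∎

On the event in (ii), convexity shows that $\ell_n(\theta')\le\ell_n(\theta_S)$ implies
$$\min\{1,\|\theta'-\theta_S\|\}\le\|Z_n\|/(\mu n).\tag{10}$$
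It also shows that an unconstrained MLE exists if $\|Z_n\|<\mu n$. Consequently, an MLE $\hat\theta$ over the whole space, or over a ball containing $\theta_S$, satisfies
$$\mathbb P(\|\hat\theta-\theta_S\|>y)\le Ce^{-cny^2}\qquad(0<y<1).\tag{11}$$
In (11) the constants depend only on $d,K,H,B,\gamma$.

**Lemma 4 (Local form of the loss).** *Let $\theta^\circ$ be regular, and evaluate $\kappa_\tau$, $\omega_\tau$ and $\dot\psi_\tau$ at $\theta^\circ$.*

(i) *Each threshold $\tau(b)$ is smooth near $b^\circ$, and exactly two lists $a_\tau^\pm$ are optimal at it. Moreover $\kappa_\tau>0$, and as $(u,b)\to(\tau(b^\circ),b^\circ)$,*
$$V^{a_\tau^+}-V^{a_\tau^-}=(\kappa_\tau+o(1))\,(u-\tau(b)).$$

(ii) *Let $U_\tau=x^\top w-\tau(b)$ and $\psi'=(w',\tau')/\|w'\|$. As $\theta\to\theta^\circ$ and $(w',\tau')\to(w^\circ,\tau(b^\circ))$,*
$$\kappa_\tau\,\mathbb E_x\big[|U_\tau|\,\mathbf 1\{U_\tau(x^\top w'-\tau')<0\}\big]=\big(\tfrac12\omega_\tau+o(1)\big)\|\psi'-\psi_\tau(\theta)\|^2.\tag{12}$$

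(iii) *Let $v=\theta'_S-\theta_S$. As $\theta,\theta'\to\theta^\circ$, we have $\mathcal R_\theta(\theta')\le\frac12\sum_\tau\omega_\tau\|\dot\psi_\tau v\|^2+o(\|v\|^2)$.*

*Proof.* (i) The thresholds are distinct, so at $\tau=\tau_{h,j}$ only step $h$ has a tie. The two optimal lists differ only in that position, where $a^+_\tau$ has $j+1$ and $a^-_\tau$ has $j$. Their common tail remains optimal nearby. Hence $\Phi_{h,j}$ is smooth in $(u,b)$ there, and $V^{a_\tau^+}-V^{a_\tau^-}=\rho_h(p_j-p_{j+1})\Phi_{h,j}$. It follows that
$$\kappa_\tau=\rho_h(p_j-p_{j+1})\,\Phi_{h,j}'(\tau)>0.\tag{13}$$
The implicit function theorem gives the rest.

(ii) Write $\psi_\tau(\theta)=(\mathbf n,\zeta)$ and $\psi'=(\mathbf n',\zeta')$. The expectation equals $\mathbb E(U_\tau)_+-\mathbb E[U_\tau\mathbf 1\{x^\top\mathbf n'>\zeta'\}]$. Since $\mathbb E[x\mathbf 1\{x^\top\mathbf n'>\zeta'\}]=\varphi(\zeta')\mathbf n'$, this is exactly
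$$\|w\|\Big[\tfrac12\varphi(\zeta')\|\mathbf n-\mathbf n'\|^2+\int_\zeta^{\zeta'}(y-\zeta)\varphi(y)\,dy\Big].$$
Equation (12) follows from the continuity of $\varphi$.

(iii) Contexts with $\|x\|>\|v\|^{-1/2}$ have probability $o(\|v\|^2)$. For the other contexts, passing from $\theta$ to $\theta'$ moves each $U_\tau$ by $O(\|v\|^{1/2})$. The signs of the $U_\tau$ determine the optimal list, and at most one sign changes because the thresholds are separated. If the sign of $U_\tau$ changes, the regret is $(\kappa_\tau+o(1))|U_\tau|$ by (i). Now apply (ii). ∎

## Appendix C. Total Regret of GBP

### Proof of Theorem 1

Assumption (A3) gives $1/K\ge\gamma_0$. At $h=H$ it also gives, for each $j<K$ and some $u$, that $\Delta_0\le p_{j+1}e_{j+1}-p_je_j\le e_{j+1}-e_j$. So Lemma 2 holds with the coefficient $A=C_BK/(\Delta_0\|w\|)$.

**Warm-up.** Let $n'\ge\max\{N,n_0\}$ be the number of warm-up sessions. They cost at most $N+n_0$. Apply Lemma 3 with $\gamma=\gamma_0/2$ and $D=1$. By (10), with probability at least $1-\delta/4$,
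$$\|\bar\theta-\theta\|^2\le Cm/(\mu^2n')\le r^2 .$$
Condition on such a warm-up.

**Coverage.** Every later estimate lies within $2r$ of $\theta$, so its largest logit error $\eta$ satisfies $\mathbb E_x\eta^2\le8r^2$. Hence $\mathbb P(2\eta\ge\Delta_0)\le32r^2/\Delta_0^2=\gamma_0/2$. By (A3) and Lemma 1, each arm comes first with probability at least $\gamma_0/2$. So Lemma 3 applies to the greedy sessions. By a union bound, part (ii) holds for all $n\ge n_0$ at once, with probability at least $1-\delta/4$.

**Scores.** Apply Jensen's inequality to the exponential in Lemma 3(i), with weights proportional to $1/t$, and then apply Markov's inequality. With probability at least $1-\delta/4$,
$$\sum_{t\le T}\frac1t\cdot\frac{\|Z_{tN}\|^2}{tN}\le Cm(1+\log T).$$

**Combine.** We sum the conditional mean regrets $\mathcal R_\theta(\hat\theta)$ over the greedy sessions.

- The first greedy episode contributes at most $NA\|\bar\theta-\theta\|^2\le CAm/\mu^2$.
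- Later episodes that start with fewer than $n_0$ greedy sessions contain at most $n_0$ users in total.
- An episode that starts with $tN\ge n_0$ greedy sessions contributes at most $NA\|Z_{tN}\|^2/(\mu tN)^2$, by (10).

The sum $\Sigma$ is therefore at most $n_0+CAm\mu^{-2}(1+\log T)$.

Any $X\in[0,1]$ satisfies $\mathbb Ee^X\le e^{2\mathbb EX}$. Applying this conditionally to each session shows that, with probability at least $1-\delta/4$, the greedy regret is at most $2\Sigma+\log(4/\delta)$. Since $\log(4/\delta)\le n_0$, the theorem follows. ∎

## Appendix D. Total Regret of CGBP

Constants may now depend on $\theta^\circ$, $d$, $K$, $H$ and the rewards. Limits are taken as $L\to\infty$ and $\theta\to\theta^\circ$, so $\theta$ and $\theta^\circ$ have the same leading set $S$. Regret is nonnegative, so we may analyze each step as if it ran to completion. We will use the identity
$$\mathrm{kl}(\sigma(y),\sigma(y+\xi))=\xi^2\int_0^1(1-t)\,\sigma'(y+t\xi)\,dt.\tag{14}$$
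It implies that $\mathrm{kl}_k(u)\asymp e^{-|u|}$, uniformly for parameters near $\theta^\circ$.

**Lemma 5 (Certification).** *Steps 1–5 have expected regret at most $N+L\sum_{k\notin S}q_k(\theta^\circ)+o(N+L)$. With probability $1-O(e^{-L})$, they end with $\bar S=S$ and $\|\bar\theta_S-\theta_S\|\le r/2$.*

*Proof.* **Validity.** Condition on the pilot. The likelihood ratio $\exp(\ell(\theta)-\ell(\tilde\theta))$ has mean one. So if $\theta\notin\mathcal B$, the test accepts with probability at most $e^{-L}$.

Suppose instead that $\theta\in\mathcal B$. Then $\|\tilde\theta_{\tilde S}-\theta_{\tilde S}\|\le r/2$, and we claim that $\tilde S=S$. For large $L$, every arm has $|b_k-\beta_k|>2\epsilon$.

- If $k\notin\tilde S$, then $\tilde\beta_k$ is attained on $\tilde S$. Hence $\beta_k\ge\tilde\beta_k-\epsilon>b_k-\epsilon$, and $k$ is dominated. Thus $S\subseteq\tilde S$.
- If $k\in\tilde S\setminus S$, then $\beta_k$ is attained on $S\subseteq\tilde S$. Hence $\tilde\beta_k\ge\beta_k-\epsilon>b_k+\epsilon>\tilde b_k$, which contradicts $k\in\tilde S$.

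By (11), the fallback estimate has error at most $\epsilon$, except with probability $Ce^{-cL^{1.3}}$. This proves the second claim.

**Pilot.** Step 1 costs at most $N+L^{0.9}$. By (11), $\|\tilde\theta-\theta\|\le L^{-0.4}$ except with probability $Ce^{-cL^{0.1}}$. Steps 3 and 5 serve at most $2(n_2+N)$ users, so the exceptional event costs $o(N+L)$. From now on, condition on an accurate pilot. In particular $\tilde S=S$.

**Probes.** Note that $e^{CR^2}=L^{o(1)}$. Therefore $\nu_k=L^{1+o(1)}$. The set $A_k$ has probability at least $c\epsilon e^{-CR^2}$, and on it position $h_k$ is reached with probability at least $e^{-CR}$. So $n_2\pi_k\le L^{1.1+o(1)}$ and $\sum_k\pi_k\to0$.

Call a display of arm $k\notin S$ that is actually reached a *probe*. On $A_k$, each true logit is within $2\epsilon$ of $u_k+\tilde b_j$, and so is each logit under $\tilde\theta$. Since $\log\rho_h$ is $H$-Lipschitz in the logits, the number $M_k$ of probes is binomial with mean $\nu_k(1+O(\epsilon))$. The cost of Step 3 has three parts.

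- Unmodified lists cost $O((n_2+N)L^{-0.8})=o(N+L)$, by Lemma 2 applied to $S$.
- In a modified list, each unchanged entry has gap $O(R^2L^{-0.4})$, by Lemma 1. These entries cost at most $L^{0.7+o(1)}$ in total.
- Each probe has gap at most $\tilde g_{h_k}(u_k,k)+4\epsilon$. So the probes of $k$ cost at most $(1+o(1))L\,\tilde g_{h_k}(u_k,k)/\widetilde{\mathrm{kl}}_k(u_k)+o(L)$.

Any fixed pair $(h,u)$ is eventually feasible in Step 2, and its ratio is continuous in the parameter. Hence the last cost is at most $(q_k(\theta^\circ)+o(1))L$.

**Acceptance.** We show that the test accepts with probability at least $1-L^{-0.8+o(1)}$. The fallback then costs $o(N+L)$ in expectation, which completes the proof. Since $\ell$ is convex and $\tilde\theta\in\mathcal B$, it suffices to check the test inequality on the boundary of $\mathcal B$. Split $\ell=\ell_S+\sum_{k\notin S}\ell_k$ according to the displayed arm, and let $\theta'$ lie in the closure of $\mathcal B$.

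By Proposition 1(b), each arm of $S$ comes first with probability bounded away from zero. Apply Lemma 3 and Chebyshev's inequality. With probability $1-O(1/L)$, Lemma 3(ii) holds, $\|Z_{n_2}\|^2\le n_2L^{0.1}$, and $\sum_i\|x_i\|^2\le Cn_2$. Taylor's theorem then gives $\ell_S(\tilde\theta)-\ell_S(\theta)\le CL^{0.7}$. Therefore
$$\ell_S(\theta')-\ell_S(\tilde\theta)\ge\tfrac12\mu n_2\|\theta'_S-\theta_S\|^2-CL^{0.7}.\tag{15}$$

Let $\hat p_k$ be the click frequency among the probes of $k$, and let $\tilde p_k=\sigma(u_k+\tilde b_k)$. Apply Chebyshev's inequality to the binomial counts of probes and of clicked probes. Except with probability $O(1/(\epsilon^2\nu_k))=L^{-0.8+o(1)}$, we have $M_k=\nu_k(1+O(\epsilon))$ and $\hat p_k=\tilde p_k+O(\epsilon)$.

The log loss is 1-Lipschitz in the logit, and $|x^\top w'-u_k|\le C\epsilon R^2$ on $A_k$. Hence
$$\ell_k(\theta')-\ell_k(\tilde\theta)\ge M_k\big[\mathrm{kl}(\hat p_k,\sigma(u_k+b_k'))-\mathrm{kl}(\hat p_k,\tilde p_k)-C\epsilon R^2\big].$$
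Both $\tilde p_k$ and $\sigma(u_k+\tilde\beta_k)$ are at distance at least $ce^{-R}$ from $\{0,1\}$. So the right side is always at least $-L^{0.9+o(1)}$. If $b_k'=\tilde\beta_k$, it is at least
$$\nu_k\widetilde{\mathrm{kl}}_k(u_k)-L^{0.9+o(1)}=L+L^{0.95}-L^{0.9+o(1)}.$$

At a boundary point of $\mathcal B$, either $b_k'=\tilde\beta_k$ for some $k\notin S$, or $\|\theta_S'-\tilde\theta_S\|_\infty=\epsilon$. In the second case the right side of (15) is at least $cL^{1.3}$. In both cases $\ell(\theta')-\ell(\tilde\theta)\ge L$ for large $L$. ∎

**Lemma 6 (Efficiency).** *Suppose that $\bar S=S$ and $\|\bar\theta_S-\theta_S\|\le r/2$. Then Step 6 has expected regret at most $C\log T+o(N+L)$, uniformly in $\bar\theta$. If $\theta^\circ$ is regular, one may take $C=C_{\rm bd}(\theta^\circ)$.*

*Proof.* All estimates lie within $2r\to0$ of $\theta_S$, so Lemma 3 applies with a fixed $\gamma$. Let $v_n$ be the estimation error after $n$ sessions of Step 6. By (11), $\mathbb E\|\sqrt n\,v_n\|^4\le C$. By Lemma 2, the first episode costs $O(Nr^2)=o(N)$, and episode $t+1$ costs at most $C/t$. This proves the first claim. It also shows that the episodes with $1\le t<L$ cost $O(\log L)$.

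Now let $\theta^\circ$ be regular and let $n=tN\ge L$. All limits below are uniform in such $n$. Since $nr^2\to\infty$, the estimate lies in the interior of the ball with probability tending to one. In that case
$$0=Z_n+\Big(\int_0^1\nabla^2\ell_n(\theta_S+yv_n)\,dy\Big)v_n.\tag{16}$$

Given the past, the mean Hessian of one session at $\theta_S$ equals the covariance of its score. Both are given by (5) with the list planned from the current estimate. As parameters tend to $\theta^\circ$, this list tends to $a^{\theta^\circ}(x)$ for almost every $x$. By dominated convergence, both matrices equal $I+o(1)$, uniformly over the past. Hence $\mathbb EZ_nZ_n^\top/n\to I$.

The session Hessians have bounded second moments, so Chebyshev's inequality for martingales gives $\nabla^2\ell_n(\theta_S)/n\to I$ in probability. The Hessian is Lipschitz with constant $H\sum_i(1+\|x_i\|)^3$. So the matrix in (16), divided by $n$, has the same limit.

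It follows that $\sqrt n\,v_n+I^{-1}Z_n/\sqrt n\to0$ in probability. Both terms have bounded fourth moments, so the convergence also holds in $L^2$. Thus $n\,\mathbb Ev_nv_n^\top\to I^{-1}$. By Lemma 4(iii), episode $t+1$ costs at most $(C_{\rm bd}+o(1))/t$. Summing over $t\le T$ completes the proof. ∎

### Proof of Theorem 2

Add the bounds of Lemmas 5 and 6. The failure event of Lemma 5 costs $NT\cdot O(e^{-L})=O(1)$. Finally, $L=\log T+\log N$ for large $NT$, and $\log N=o(N+\log T)$. ∎

## Appendix E. Lower Bound

### Proof of Theorem 3(a)

Fix a smooth density with finite Fisher information, supported in the unit ball. Center it at $\theta_S^\circ$ and scale it to radius $1/\log T$. Draw $\theta_S$ from this prior, and keep the dominated intercepts as in $\theta^\circ$. The information matrix $I_0$ of the prior is $O(\log^2T)$. We bound the Bayes regret from below. After passing to a subsequence, we may assume that the regret is $O(\log T)$ throughout the ball, since otherwise there is nothing to prove.

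**Step 1: Splitting the regret.** Fix $\xi\in(0,1)$ and write $\tau^\circ=\tau(b^\circ)$. By Lemma 4(i), there is $c_0>0$ such that the following holds for all small $\eta$. If $|u-\tau^\circ|\le2\eta$ and $T$ is large, then every list other than $a^\pm_\tau$ has regret at least $c_0$, and $|V^{a^+_\tau}-V^{a^-_\tau}|\ge(1-\xi)\kappa_\tau|U_\tau|$. Choose $\eta$ so that in addition $2\eta\kappa_\tau\le\xi c_0$ and the slabs $\{|x^\top w^\circ-\tau^\circ|\le\eta\}$ are disjoint.

For a session with context $x$ and list $a$, define $\phi_\tau=\mathbf 1\{a=a_\tau^+\}$ inside the slab of $\tau$, and $\phi_\tau=\mathbf 1\{x^\top w^\circ>\tau^\circ\}$ outside it. Put
$$X_\tau=(U_\tau)_+-\phi_\tau U_\tau\ge0,\qquad Y=\sum_{h:\,a_h\text{ dominated}}\rho_h\,g_h(u,a_h).$$
If $|x^\top(w-w^\circ)|\le\eta/2$ and $T$ is large, then
$$\operatorname{reg}(x,a)\ge(1-\xi)\Big(Y+\sum_\tau\kappa_\tau X_\tau\Big).\tag{17}$$
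To check this, note that $Y\le\operatorname{reg}$ always, and that $X_\tau=0$ outside the slab of $\tau$. Inside that slab there are two cases.

- If $a=a_\tau^\pm$, then $Y=0$ and $\operatorname{reg}\ge(1-\xi)\kappa_\tau X_\tau$.
- Otherwise, $\kappa_\tau X_\tau\le2\eta\kappa_\tau\le\xi\operatorname{reg}$.

The excluded contexts have probability at most $2e^{-c\log^2T}$. There are at most $T^2$ sessions, so by Cauchy–Schwarz they contribute $o(1)$ to the expected sum of the right side of (17).

**Step 2: Boundary cost.** Consider a session in episode $t>1+\log^3T$, and let $n=(t-1)N$. Let $(\bar w,\bar\tau)$ be the posterior mean of $(w,\tau(b))$ given the earlier episodes. The current contexts and the learner's randomness do not change the posterior. So $\mathbb EX_\tau$ is minimized by the choice $\phi_\tau=\mathbf 1\{x^\top\bar w>\bar\tau\}$. With $\bar\psi=(\bar w,\bar\tau)/\|\bar w\|$, equation (12) gives
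$$\kappa_\tau\mathbb EX_\tau\ge\big(\tfrac12\omega_\tau-o(1)\big)\,\mathbb E\|\bar\psi-\psi_\tau(\theta)\|^2 .$$

The learner's choices contribute factors to the likelihood that do not depend on $\theta$. The Fisher information $I_n(\theta)$ of the earlier episodes is therefore a sum of $n$ expectations of the form (5), with the lists actually shown.

Let $\Gamma(x)$ be the difference in value between the best and the second-best list. For each earlier session $i$ and each $y>0$,
$$\mathbb P\big(a_i\ne a^\theta(x_i)\big)\le\mathbb P(\Gamma\le y)+\mathbb E\operatorname{reg}(x_i,a_i)/y .$$
Under $\theta^\circ$ we have $\Gamma>0$ almost surely. By Lemma 1, the first term therefore vanishes as $T\to\infty$ and then $y\to0$. The average of the second term over $i\le n$ is $O(\log T/(ny))$, which tends to zero. So the average probability of a suboptimal list is $o(1)$. Cauchy–Schwarz and the continuity of (5) give $I_n(\theta)=n(I+o(1))$, uniformly in $t$ and $\theta$. Also $I_0=o(n)$.

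The van Trees inequality (Gill and Levit 1995) states that, for a smooth scalar function $F$, any estimator $\hat F$ and any vector $v\neq0$,
$$\mathbb E(\hat F-F(\theta))^2\ge\frac{(\mathbb E\,v^\top\nabla F(\theta))^2}{v^\top(\mathbb EI_n(\theta)+I_0)v}.$$
Apply it to each coordinate $F$ of $\psi_\tau$ with $\nabla F(\theta^\circ)\ne0$, taking $v=I^{-1}\nabla F(\theta^\circ)$. This yields $\sum_\tau\kappa_\tau\mathbb EX_\tau\ge(C_{\rm bd}-o(1))/n$. Summing over the $N$ users and over $t$ gives $(C_{\rm bd}-o(1))\log T$. So far we have not used uniform goodness.

**Step 3: Exploration cost.** Fix a dominated arm $k$ with $q_k>0$, and evaluate $\beta_k$, $q_k$ and $\mathrm{kl}_k$ at $\theta^\circ$. For $\theta$ in the support of the prior, let $\theta^k$ be $\theta$ with $b_k$ replaced by $\beta_k+\xi$.

For small $\xi$, the parameter $(\theta^\circ)^k$ is nondegenerate and has $k$ as a leading arm. Indeed, the other dominated arms stay dominated, and a leading arm with reward $e_k$ becomes dominated. Any other leading arm is an extreme point of the region above the envelope, and at $\xi=0$ arm $k$ is a different point of that region. Such an arm therefore stays leading for small $\xi$.

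By Proposition 1 and Lemma 1, there is a ball $A$ of contexts with the following property for large $T$. On $A$, showing $k$ first costs at least $c$ under $\theta$, and not showing it first costs at least $c$ under $\theta^k$.

Let $E$ be the event that at least $NT\,\mathbb P(A)/2$ users lie in $A$ and see $k$ first. Markov's inequality gives $\mathbb P_\theta(E)\le T^{-1+o(1)}$. By Hoeffding's inequality, at least $3NT\,\mathbb P(A)/4$ users lie in $A$, except with probability $e^{-cT}$. Uniform goodness and Markov's inequality then give $\mathbb P_{\theta^k}(E^c)\le T^{-1+o(1)}$.

The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Together with the chain rule, it gives, uniformly in $\theta$,
$$\mathbb E_\theta\sum_{\text{displays of }k}\mathrm{kl}\big(\sigma(u+b_k),\sigma(u+\beta_k+\xi)\big)\ge(1-o(1))\log T .$$

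By (14) and the bound $|(\log\sigma')'|\le1$, each summand is at most $(1+C\xi)\,\mathrm{kl}_k(u)$. By (9), the gaps $g_h(u,k)$ under $b$ and under $b^\circ$ differ by at most $C\|b-b^\circ\|e^{-|u|}$, which is $o(1)\,\mathrm{kl}_k(u)$. Hence $g_h(u,k)\ge(q_k-o(1))\,\mathrm{kl}_k(u)$, uniformly in $h$ and $u$. Arm $k$ therefore contributes at least $(q_k-o(1))\log T/(1+C\xi)$ to the expected sum of the variables $Y$.

Insert Steps 2 and 3 into (17) and let $\xi\to0$. ∎

### Proof of Theorem 3(b)

Choose $u_0>\max_{j<J}|\tau_{1,j}|$. When $x^\top w^\circ\in[u_0,u_0+1]$, the only optimal first arm is $J$ under $\theta^\circ$ and $1$ under $(-w^\circ,b^\circ)$. By compactness, the two regrets of any list sum to at least a positive constant on this set. The contexts and lists of the first episode have the same law under both parameters. The two expected regrets therefore sum to at least $2cN$ for some $c>0$. ∎
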